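# A SHORT CONVERGENCE PROOF FOR A PARAMETRIC SQP METHOD, WITH TWO CORRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kungurtsev and Diehl proposed a sequential quadratic programming (SQP) method for following the solution path of a parametric nonlinear program. They analyzed it assuming unique multipliers and the strong second-order sufficient condition. We give a short, self-contained analysis under these assumptions. One inequality and Brouwer's theorem yield the local solution path and their basic theorem: near a solution, every sufficiently short step is well defined and accepted.

Two examples show that their tracking and termination theorems need qualification. We prove tracking, for suitably short steps, if a small positive floor is put under the residual, or if the error bound is uniform along the path. We prove finite termination, for a sufficiently small cap on the steps, under a uniform error bound together with either the floor or their hypothesis of uniform quadratic contraction.

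**Key words.** Parametric nonlinear programming, SQP methods, path-following, error bounds.

**AMS subject classifications.** 90C30, 90C31, 90C55, 65K05

## 1. Introduction

In model predictive control and in design studies, one solves many nonlinear programs that differ only in a parameter. A natural strategy is to move the parameter in small increments and solve one quadratic program (QP) per increment. Its analysis must show that each QP has a well-determined solution and that the iterates stay near the solution path, even where the active set changes.

We consider the problems

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x,t)\qquad\text{subject to}\quad c(x,t)\ge0, \tag{1.1}$$

with $t\in[0,1]$ and $c(x,t)\in\mathbb R^m$. Write $z=(x,y)$ and $L(z,t)=f(x,t)-y^Tc(x,t)$. Let $J(x,t)$ be the Jacobian of $c$ and $H(z,t)$ the Hessian of $L$, both with respect to $x$. Define

$$F(z,t)=\begin{pmatrix}\nabla_xL(z,t)\\ \min(c(x,t),y)\end{pmatrix},\qquad \eta(z,t)=\|F(z,t)\|.$$

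The zeros of $F(\cdot,t)$ are the Karush–Kuhn–Tucker (KKT) points of (1.1). The following assumption is in force throughout.

**Assumption 1.1.** *The functions $f$ and $c$ have locally Lipschitz second derivatives. At every KKT point $(x^*,y^*)$, for every $t$, the multiplier $y^*$ is unique, and $H(x^*,y^*,t)$ is positive definite on the subspace*

$$\{d:\nabla_xc_i(x^*,t)^Td=0\text{ whenever }y_i^*>0\}.$$

These are the conditions of Kungurtsev and Diehl [10, Assumptions 1.1 and 3.1]. Like them, we identify the strict Mangasarian–Fromovitz constraint qualification with uniqueness of the multiplier [12]. Neither linear independence of the active gradients nor strict complementarity is assumed.

Our subject is the convergence theory in Section 4 of [10], numbered as in the July 2013 report. We obtain the following.

- **The path and the basic step** (their Proposition 4.1 and Theorem 4.1). We prove these under Assumption 1.1 alone, in Proposition 3.1 and Theorem 3.1. The admissible step length may depend on the current point, and in general it must.
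- **Tracking** (their Theorem 4.2). This is false as stated. We prove it with no new hypothesis when the residual is given a small positive floor (Theorem 3.2). We also prove it without the floor under a uniform error bound (Theorem 3.3(i)).
- **Finite termination** (their Theorem 4.3). We prove this for capped steps, with its hypotheses read as its proof uses them (Theorem 3.3(ii)). If its contraction hypothesis is read as referring to ordinary SQP, the statement is false. With the floor, that hypothesis is unnecessary.

We do not treat the second algorithm of [10], which is designed for nonunique multipliers.

Section 2 states the algorithm and Section 3 contains the proofs. Section 4 gives the two counterexamples, and Section 5 concludes.

### 1.1. Previous work

The proofs in [10] draw on the stability results of Kojima [8], Robinson [15], Levy and Rockafellar [13], and Hager and Gowda [6]. They also use an error bound from Wright [16] and the SQP convergence theorem of Bonnans [1].

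For a fixed parameter, the standard argument is that of Bonnans; see also [7]. It establishes two properties separately: an upper Lipschitz estimate and solvability of the subproblems. Nurkanović [14, Theorem 3.1 and Remark 3.2] gives a recent elementary version, which takes these properties from sensitivity theory. Path-following has been analyzed under strong regularity by Dontchev et al. [3], and with nonunique multipliers in [11, 9].

The techniques below are classical. Normalizing a sequence of counterexamples is the usual route to upper Lipschitz estimates, and absorbing a quadratic remainder is the usual last step for Newton's method [1, 7, 14]. Topological existence proofs for KKT systems appear in [8, 5]. The threshold for identifying constraints follows [4]. Floors on residuals are common in practice, and we recall a similar tolerance in the acceptance test of [11].

**Contribution:** We put a free multiple of $z-z^*$ into the upper Lipschitz estimate and let the parameter vary. The resulting inequality (3.3) supplies the error bound, the existence of the path, and the solvability of the QP together. No sensitivity theorem, degree theory, or SQP convergence theorem is invoked. Beyond calculus and convexity, we use only Brouwer's theorem and the matrix fact stated at the start of Section 3.

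### 1.2. Notation

Norms are Euclidean and minima of vectors are componentwise. An index set used as a subscript selects components of a vector or rows of a matrix. Parameters always lie in $[0,1]$.

Given a path $z^*(t)$ of KKT points, we write $\delta(z,t)=\|z-z^*(t)\|$. Close to the path, Proposition 3.1 shows that this is the distance to the nearest solution used in [10].

## 2. Statement of the algorithm

Fix $\gamma\in(0,1)$ and a *floor* $\sigma\ge0$. Put

$$\eta_\sigma=\max(\eta,\sigma),\qquad I(z,t)=\{i:\ y_i>0,\ y_i\ge\eta_\sigma(z,t)^\gamma\}.$$

A *step* from $(\bar z,t)$ to a parameter $s>t$ takes $I=I(\bar z,t)$ and $\ell(x)=c(\bar x,s)+J(\bar x,s)(x-\bar x)$, and solves

$$\begin{aligned}\underset{x}{\text{minimize}}\quad&\nabla_xf(\bar x,s)^T(x-\bar x)+\tfrac12(x-\bar x)^TH(\bar z,s)(x-\bar x)\\ \text{subject to}\quad&\ell_i(x)=0\ \ (i\in I),\qquad \ell_i(x)\ge0\ \ (i\notin I).\end{aligned}\tag{2.1}$$

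The step is *defined* if (2.1) has a unique minimizer $x^+$ and a multiplier $y^+$. The multiplier need not be unique, and our theorems hold for every choice of it. The point $z^+=(x^+,y^+)$ is *accepted* if

$$\eta(z^+,s)\le\eta_\sigma(\bar z,s)^{1+\gamma}.\tag{2.2}$$

**Algorithm 2.1.** Choose $0<\gamma_1<1<\gamma_2$, a cap $h\in(0,1]$, and $\Delta t_0\in(0,h]$. Set $(\bar z,t,\Delta t)=(z_0,0,\Delta t_0)$. While $t<1$:

1. Attempt the step to $s=t+\Delta t$.
2. If it is defined and accepted, set $(\bar z,t)=(z^+,s)$ and then $\Delta t=\min(1-t,\gamma_2\Delta t,h)$.
3. Otherwise set $\Delta t=\gamma_1\Delta t$.

For $\sigma=0$ and $h=1$ this is Algorithm 3.1 of [10], up to one convention. The clause $y_i>0$ matters only at an exact solution, where the printed rule would turn even the inactive constraints into equalities.

The QP has its own residual map,

$$G(z)=\begin{pmatrix}\nabla_xf(\bar x,s)+H(\bar z,s)(x-\bar x)-J(\bar x,s)^Ty\\ \min(\ell(x),y)\end{pmatrix}.$$

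A point $z$ with $y_I>0$ is a KKT point of (2.1) if and only if $G(z)=0$.

The map $G$ is obtained from $F(\cdot,s)$ by linearizing $\nabla_xL$ and $c$ at $\bar z$. Since $\min$ is Lipschitz, Taylor's theorem gives, on any bounded region, a constant $M\ge1$ with

$$\|F(z,s)-F(z',t)\|\le M(\|z-z'\|+|s-t|),\qquad \|G(z)-F(z,s)\|\le M\|z-\bar z\|^2.\tag{2.3}$$

We fix $M$ for a bounded neighborhood of the point or path under consideration.

## 3. Convergence

Let $z^*$ be a KKT point at the parameter $\tau$, and let $B_r$ be the closed ball of radius $r$ about $z^*$. Abbreviate $H=H(z^*,\tau)$ and $J=J(x^*,\tau)$. Split the indices into

$$P=\{i:y_i^*>0\},\qquad N=\{i:c_i(x^*,\tau)>0\},\qquad Z=\text{the remaining indices}.$$

A symmetric matrix that is positive definite on the null space of $J_P$ becomes positive definite when a large multiple of $J_P^TJ_P$ is added [2]. We therefore fix $\rho>0$ such that

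$$A=H+\rho J_P^TJ_P\ \text{ is positive definite}.\tag{3.1}$$

Uniqueness of the multiplier gives

$$J^Tv=0,\quad v_N=0,\quad v_Z\ge0\quad\Longrightarrow\quad v=0,\tag{3.2}$$

because $y^*+\epsilon v$ is a multiplier for small $\epsilon>0$.

**Lemma 3.1.** *There are $\kappa\ge1$ and $r_0>0$ with the following properties.*

*(a) If $z\in B_{r_0}$ and $|s-\tau|\le r_0$, then $\|z-z^*\|\le\kappa\big(\eta(z,s)+\eta(z^*,s)\big)$.*

*(b) If $0<r\le r_0$ and a continuous map $\Phi$ satisfies $\|\Phi(z)-F(z,\tau)\|<r/\kappa$ on $B_r$, then $\Phi$ has a zero in $B_r$.*

**Proof.** Let $R$ be the invertible linear map $(p,q)\mapsto(p+\rho J_P^Tq_P,\,q)$. We claim that for some $\kappa_0\ge1$ and all $(z,s)$ near $(z^*,\tau)$,

$$\|z-z^*\|\le\kappa_0\big(\|RF(z,s)+\mu(z-z^*)\|+\eta(z^*,s)\big)\qquad\text{for every }\mu\ge0.\tag{3.3}$$

Otherwise there are $(z^k,s_k)\to(z^*,\tau)$ and $\mu_k\ge0$ for which both terms in parentheses are $o(\alpha_k)$, where $\alpha_k=\|z^k-z^*\|>0$. By (2.3), $F(z^k,s_k)=O(\alpha_k)$, so $\mu_k$ is bounded. Passing to a subsequence, we may assume that

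$$\mu_k\to\mu,\qquad (z^k-z^*)/\alpha_k\to(u,v)\ne0,\qquad RF(z^k,s_k)/\alpha_k\to-\mu(u,v).$$

In particular, $\min(c_i(x^k,s_k),y_i^k)/\alpha_k\to-\mu v_i$ for each $i$. We also have

$$c(x^k,s_k)=c(x^*,s_k)+\alpha_kJu+o(\alpha_k).$$

There are three kinds of index.

- For $i\in N$, the minimum is eventually $y_i^k$. Hence $v_i=-\mu v_i$, so $v_i=0$.
- For $i\in P$, the minimum is eventually $c_i$, and $|c_i(x^*,s_k)|\le\eta(z^*,s_k)=o(\alpha_k)$. Hence $(Ju)_i=-\mu v_i$.
- For $i\in Z$, the minimum is at most $y_i^k$. Hence $-\mu v_i\le v_i$, so $v_i\ge0$. If $v_i>0$, the minimum is eventually $c_i$. Since $c_i(x^*,s_k)\ge-\eta(z^*,s_k)$, it follows that $(Ju)_i\le-\mu v_i$.

In every case $v_i(Ju)_i\le0$. Since $\nabla_xL(z^*,s_k)=o(\alpha_k)$, the first block of the limit reads $Au-J^Tv=-\mu u$. Therefore

$$u^TAu+\mu\|u\|^2=v^TJu\le0.$$

So $u=0$ by (3.1), and then $v=0$ by (3.2). This contradiction proves (3.3).

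Put $\kappa=\kappa_0\|R\|$. Part (a) is the case $\mu=0$.

For (b), let $\Pi$ be the projection onto $B_r$. By Brouwer's theorem, the continuous self-map $z\mapsto\Pi(z-R\Phi(z))$ of $B_r$ has a fixed point $z$. Thus $R\Phi(z)+\mu(z-z^*)=0$ for some $\mu\ge0$, with $\mu=0$ if $z$ is interior. Inequality (3.3) at $s=\tau$ gives

$$\|z-z^*\|\le\kappa\|F(z,\tau)-\Phi(z)\|<r.$$

Hence $z$ is interior and $\Phi(z)=0$. ∎

**Proposition 3.1.** *There is a closed ball $X$ about $x^*$ such that, for each $s$ near $\tau$, problem (1.1) has exactly one KKT point $z^*(s)$ with primal part in $X$. It depends continuously on $s$, and $\|z^*(s)-z^*\|\le\kappa M|s-\tau|$.*

**Proof.** Existence and the bound follow from Lemma 3.1 with $\Phi=F(\cdot,s)$.

If $(x,y)$ is a KKT point at $s$ and $(x,s)\to(x^*,\tau)$, then $y\to y^*$. Indeed, $J(x,s)^T(y-y^*)\to0$, so otherwise a limit of $(y-y^*)/\|y-y^*\|$ would violate (3.2).

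Thus, for $X$ and $|s-\tau|$ small, every KKT point $(x,y)$ with $x\in X$ has $y_P>0$ and hence $c_P(x,s)=0$. By (3.1), the function

$$\varphi=L(\cdot,y,s)+\tfrac\rho2\|c_P(\cdot,s)\|^2$$

is strictly convex on $X$, and it is stationary at $x$. A second KKT point with $x'\in X$ and $x'\ne x$ would give

$$f(x,s)=\varphi(x)<\varphi(x')\le f(x',s).$$

Exchanging the two points gives a contradiction. So $x$ is unique, and $y$ is unique by Assumption 1.1. Finally, $z^*(\cdot)$ is bounded and has a closed graph, so it is continuous. ∎

Neither proof uses that the parameter is a scalar. For a homotopy between sufficiently close vector parameters, they therefore give the path on all of $[0,1]$, which is Proposition 4.1 of [10].

The next lemma converts an error bound into a statement about the QP.

**Lemma 3.2.** *Fix $K,r_1>0$. Let $(\bar z,s,\beta)$ be sufficiently close to $(z^*,\tau,0)$, with $\beta\ge0$. Suppose that*

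$$\|z-\bar z\|\le K\big(\eta(z,s)+\beta\big)\quad\text{for all }z\in B_{r_1},\tag{3.4}$$

$$P\subseteq I\subseteq\{i:\bar y_i>2K\beta\}.\tag{3.5}$$

*Then (2.1) has a unique minimizer and at least one multiplier. Every resulting $z^+$ lies in $B_{r_1}$ and satisfies*

$$\|z^+-\bar z\|\le2K\beta,\qquad\eta(z^+,s)\le4K^2M\beta^2.$$

**Proof.** Fix a positive $r\le\min(r_0,r_1)$ with $4KMr\le1$ and $8\kappa Mr\le1$. We may assume that $\|\bar z-z^*\|+2K\beta<r$ and $M|s-\tau|<r/(2\kappa)$. On $B_r$, (2.3) gives

$$\|G(z)-F(z,\tau)\|\le4Mr^2+M|s-\tau|<r/\kappa.$$

So $G$ has a zero in $B_r$, by Lemma 3.1(b). Every zero $z\in B_r$ satisfies

$$\eta(z,s)\le M\|z-\bar z\|^2\le\|z-\bar z\|/(2K).$$

Inserting this in (3.4) gives $\|z-\bar z\|\le2K\beta$, and hence $\eta(z,s)\le4K^2M\beta^2$.

By (3.5), such a zero has $y_I>0$, so it is a KKT point of (2.1). Property (3.1) persists at $(\bar z,s)$, and $P\subseteq I$. The objective of (2.1) is therefore strictly convex on the feasible set, and $x$ is the unique minimizer.

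It remains to consider the other multipliers. The primal-dual solutions of (2.1) form a convex set. If one were farther than $2K\beta$ from $\bar z$, another would be only slightly farther. That one would lie in $B_r$ and have $y_I>0$. It would thus be a zero of $G$ violating the bound just proved. So every solution is within $2K\beta$ of $\bar z$ and is a zero of $G$ in $B_r$. ∎

**Theorem 3.1.** *There is a constant $C$ with the following property. Let $(\bar z,t,s,\sigma)$ be sufficiently close to $(z^*,\tau,\tau,0)$, and suppose that*

$$\eta(z^*,t)\le\eta_\sigma(\bar z,t),\qquad\eta(z^*,s)\le\eta_\sigma(\bar z,s).\tag{3.6}$$

*Then $I(\bar z,t)=P$, the step is defined and accepted, and*

$$\|z^+-\bar z\|\le C\eta_\sigma(\bar z,s),\qquad\eta(z^+,s)\le C\eta_\sigma(\bar z,s)^2.$$

*In particular, let $\sigma=0$ and $t=\tau$. For each $\bar z$ sufficiently close to $z^*$, these conclusions hold for all sufficiently small $s-t>0$.*

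**Proof.** Each $i\in P$ belongs to $I(\bar z,t)$, since $\bar y_i$ is near $y_i^*>0$ and $\eta_\sigma(\bar z,t)$ is small. For $i\notin P$, Lemma 3.1(a) and (3.6) give $\bar y_i\le2\kappa\eta_\sigma(\bar z,t)$. This bound is either zero or less than $\eta_\sigma(\bar z,t)^\gamma$, so $i\notin I(\bar z,t)$.

Put $\beta=\eta_\sigma(\bar z,s)$. Applying Lemma 3.1(a) to both $z\in B_{r_0}$ and $\bar z$ gives

$$\|z-\bar z\|\le\kappa\big(\eta(z,s)+3\beta\big).$$

Thus Lemma 3.2 applies with $K=3\kappa$ and $r_1=r_0$. The test (2.2) holds because $4K^2M\beta^2\le\beta^{1+\gamma}$ for small $\beta$.

For the last assertion, the first inequality in (3.6) holds because $\eta(z^*,\tau)=0$. The second is an equality if $\bar z=z^*$. If $\bar z\ne z^*$, it holds for $s$ near $\tau$ by continuity, because $\eta(\bar z,\tau)>0$ by Lemma 3.1(a). ∎

The last assertion is Theorem 4.1 of [10]. With a positive floor, (3.6) holds for all parameters near $\tau$, whatever the iterate, and tracking follows.

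**Theorem 3.2.** *Let $z^*$ be a KKT point at $\tau=0$, with local path $z^*(t)$. There is $\delta_0>0$ with the following property. Let $0<\sigma\le\epsilon\le\delta_0$ and $\delta(z_0,0)\le\epsilon$. For any parameters $0=t_0<t_1<t_2<\cdots\le\sigma/(4\kappa M)$, all the successive steps are defined and accepted, and*

$$\delta(z_k,t_k)\le\epsilon\qquad\text{for all }k.\tag{3.7}$$

**Proof.** We have $\eta(z^*,t_k)\le Mt_k\le\sigma$, so (3.6) holds at every step.

Suppose that $\|z_k-z^*\|\le\epsilon$, as is true for $k=0$. Then $\eta_\sigma(z_k,t_{k+1})\le2M\epsilon$. For small $\delta_0$, Theorem 3.1, Lemma 3.1(a) and Proposition 3.1 give

$$\|z_{k+1}-z^*\|+\|z^*(t_{k+1})-z^*\|\le4\kappa CM^2\epsilon^2+2\kappa Mt_{k+1}\le\epsilon.$$

This proves (3.7) at $k+1$ and continues the induction. ∎

For an inexact start, the choice $\epsilon=\delta(z_0,0)$ gives the tracking estimate of [10]. An exact start does not in general produce exact iterates, which is why we require $\epsilon>0$.

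To remove the floor, or to reach $t=1$, we use a uniform error bound.

**Assumption 3.1.** *For some $T\in(0,1]$, the map $z^*(t)$ is a continuous path of KKT points on $[0,T]$. There are $K,r_1>0$ such that $\delta(z,t)\le K\eta(z,t)$ whenever $t\in[0,T]$ and $\delta(z,t)\le2r_1$.*

This is the third hypothesis of [10, Theorem 4.3], on a neighborhood of fixed radius, as its proof requires. We do not need the first hypothesis, that the path is Lipschitz. The second is applied in that proof to the step the algorithm actually takes. For $\sigma=0$ it reads as follows.

**(Q)** *There are $r_2,C_q>0$ such that every step with $\delta(\bar z,s)\le r_2$ and $s-t\le r_2$ is defined, ends with $\delta(z^+,s)\le2r_1$, and satisfies $\eta(z^+,s)\le C_q\eta(\bar z,s)^2$.*

**Theorem 3.3.** *Under Assumption 3.1 there is $\delta_0>0$ with the following property. Let $0<\epsilon\le\delta_0$ and $0\le\sigma\le\epsilon$. Call a step to $s\le T$ good if it is defined and accepted and $\delta(z^+,s)\le\epsilon$.*

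*(i) If $\delta(\bar z,t)\le\epsilon$ and $t<T$, all sufficiently short steps from $(\bar z,t)$ are good. Hence, from any $z_0$ with $\delta(z_0,0)\le\epsilon$, there is an infinite sequence of accepted steps satisfying (3.7).*

*(ii) Suppose that $\sigma>0$, or that $\sigma=0$ and (Q) holds. Then there is $h>0$ such that every step of length at most $h$ from a point with $\delta(\bar z,t)\le\epsilon$ is good. If $T=1$ and $\delta(z_0,0)\le\epsilon$, Algorithm 2.1 with cap $h$ reaches $t=1$ in at most $\lceil1/\Delta t_0\rceil$ iterations, and all its iterates satisfy (3.7).*

**Proof.** Choose $h_0\in(0,\epsilon]$ so that $\|z^*(s)-z^*(t)\|\le\epsilon$ whenever $|s-t|\le h_0$. Consider a step of length at most $h_0$ from a point with $\delta(\bar z,t)\le\epsilon$, and put $\beta=\eta_\sigma(\bar z,s)$. Then $\delta(\bar z,s)\le2\epsilon$ and $\beta\le2M\epsilon$. Suppose for the moment that

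$$\bar y_i>2K\beta\qquad\text{for all }i\in I(\bar z,t).\tag{3.8}$$

We claim that, for small $\delta_0$, the step is defined and

$$\delta(z^+,s)\le2r_1,\qquad\eta(z^+,s)\le C'\beta^2,\tag{3.9}$$

with $C'=4K^2M$. Since the path is compact, it suffices to prove this for $(\bar z,t,s,\sigma)$ near $(z^*(\tau),\tau,\tau,0)$, for each fixed $\tau\in[0,T]$. There $P\subseteq I(\bar z,t)$, so (3.8) gives (3.5). Assumption 3.1 and the triangle inequality through $z^*(s)$ give (3.4). Lemma 3.2 now proves the claim. Under (Q), (3.9) holds with $C'=C_q$ without (3.8).

For small $\delta_0$, (3.9) makes the step good, since

$$C'\beta^2\le\beta^{1+\gamma},\qquad\delta(z^+,s)\le KC'(2M\epsilon)^2\le\epsilon.$$

It remains to check (3.8). For small $\delta_0$, the definition of $I$ gives $\bar y_i>4K\eta_\sigma(\bar z,t)$ for all $i\in I(\bar z,t)$. Also,

$$\beta\le\eta_\sigma(\bar z,t)+M(s-t).$$

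So (3.8) holds for all $s$ sufficiently near $t$, which proves (i). If $\sigma>0$, it holds whenever $s-t\le\sigma/M$.

For (ii), take $h=\min(h_0,\sigma/M)$ if $\sigma>0$, and $h=h_0$ under (Q). The algorithm then rejects no step, so every step except possibly the last has length at least $\Delta t_0$. ∎

## 4. Examples

The examples show why the qualifications above are needed. They are not used in the proofs. In both, $\sigma=0$.

### 4.1. Problem 1: Failure of tracking

Take $\gamma=3/4$ and consider

$$\underset{x\in\mathbb R^2}{\text{minimize}}\quad x_1+\tfrac12x_2^2\qquad\text{subject to}\quad x_1-t\ge0,\quad x_2-t\ge0,\quad x_2-t+x_1^2\ge0.$$

For each $t$ the only KKT point is $z^*(t)=(t,t;\,1,t,0)$. Assumption 1.1 holds, and the derivatives in $x$ do not depend on $t$, as stipulated in [10].

Start at $z_0=(0,\epsilon;\,1,0,0)$ with $\epsilon>0$ small, so that $\delta(z_0,0)=\epsilon$ and $I(z_0,0)=\{1\}$. In a step to any $s>0$, the last two linearized constraints coincide. The QP has minimizer $(s,s)$, and its multipliers are the nonnegative vectors with $y_1=1$ and $y_2+y_3=s$. No selection rule is imposed in [10], so let the solver return the multiplier of least norm. Then

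$$z_1=(s,s;\,1,s/2,s/2),\qquad\delta(z_1,s)=s/\sqrt2.$$

The tracking estimate forces $s\le\sqrt2\,\epsilon$. For such $s$ we have $\eta(z_1,s)=\sqrt2\,s^2$, and hence $I(z_1,s)=\{1,2,3\}$. A step to $s'>s$ then requires

$$x_1=x_2=s',\qquad s^2+2s(s'-s)=0,$$

which is impossible. Every choice of steps thus either violates the tracking estimate at once or meets only infeasible QPs at the second step. This refutes Theorem 4.2 of [10] as stated.

The same problem shows that the step length in Theorem 3.1 must depend on $\bar z$ when $\sigma=0$. Take $t=0$ and

$$\bar z=\big(s-s^2,\ s;\ 1-2s(s-s^2),\ 0,\ s\big),$$

which tends to $z^*(0)$ as $s\to0$. For small $s$ we have $I(\bar z,0)=\{1\}$ and $\eta(\bar z,s)\le\sqrt2\,s^2$. The step to $s$ gives $z^+=(s,s;\,1-2s^3,s,0)$. Its residual is $2s^3$, so it fails (2.2).

### 4.2. Problem 2: Failure of termination

Take $\gamma_1=1/2$ and $\gamma_2=2$. Choose an integer $j$ with $2^{-j\gamma}<1/6$, put $\theta=2^{-j}/3$, and consider

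$$\underset{x\in\mathbb R}{\text{minimize}}\quad\tfrac12(x-t+\theta)^2\qquad\text{subject to}\quad x\ge0.$$

The path $z^*(t)=(\max(t-\theta,0),\max(\theta-t,0))$ is Lipschitz. The error bound holds globally and uniformly, as one sees by solving $F(z,t)=(a,b)$ for $z$. Ordinary SQP solves each problem in one step from any point.

Start at $z^*(0)$, with $\Delta t_0=h$ equal to any power of two not exceeding $2^{-j}$. From $z^*(t)$ with $t<\theta$, the constraint is imposed as an equality, so the step gives $z^+=(0,\theta-s)$. If $s<\theta$, this is exact and is accepted. If $s>\theta$, the test (2.2) reads

$$s-\theta\le\Delta t^{1+\gamma}.$$

We show by induction that no step crosses $\theta$. A step of length $a<h$ is accepted only after the step of length $2a$ has been rejected. It therefore leaves $\theta-t<a$, and the next accepted step is shorter.

It follows that $t$ is a multiple of the last accepted length, and each trial value $s$ is a multiple of $\Delta t/2$. Since $\theta$ is one third of a power of two,

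$$|s-\theta|\ge\Delta t/6>\Delta t^{1+\gamma}.$$

Every trial with $s>\theta$ is thus rejected, which completes the induction. The algorithm never terminates.

A sufficiently close inexact start produces the same iterates. For $h=2^{-j}$ the cap is never active, so the uncapped algorithm with this initial step fails as well. Hence (Q) cannot be replaced by uniform quadratic convergence of ordinary SQP.

## 5. Conclusion and future work

Under Assumption 1.1, the local theory of the method follows from the single inequality (3.3). The difficulties in the two examples come from the rule that selects the equality constraints, which can be misled by a very small residual. A small positive floor restores tracking near the starting parameter. Together with a uniform error bound and capped steps, it also gives finite termination.

It would be useful to find a comparably short analysis for nonunique multipliers. In that setting (3.2) fails and the optimal multipliers can jump along the path.

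## References

[1] J. F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Appl. Math. Optim.*, 29:161–186, 1994.

[2] G. Debreu. Definite and semidefinite quadratic forms. *Econometrica*, 20:295–300, 1952.

[3] A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, and V. M. Veliov. An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities. *SIAM J. Control Optim.*, 51:1823–1840, 2013.

[4] F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM J. Optim.*, 9:14–32, 1998.

[5] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[6] W. W. Hager and M. S. Gowda. Stability in the presence of degeneracy and error estimation. *Math. Program.*, 85:181–192, 1999.

[7] A. F. Izmailov and M. V. Solodov. *Newton-Type Methods for Optimization and Variational Problems*. Springer, 2014.

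[8] M. Kojima. Strongly stable stationary solutions in nonlinear programs. In *Analysis and Computation of Fixed Points*. Academic Press, 1980.

[9] V. Kungurtsev. Riemannian real-time optimization for robotics: Active-set SQP and parametric pathfollowing. arXiv:2611.12766, 2026.

[10] V. Kungurtsev and M. Diehl. SQP methods for parametric nonlinear optimization. Report, July 2013. A journal version appeared in *Comput. Optim. Appl.*, 2014, doi:10.1007/s10589-014-9696-2. All statements here refer to the report.

[11] V. Kungurtsev and J. Jäschke. A predictor-corrector path-following algorithm for dual-degenerate parametric optimization problems. *SIAM J. Optim.*, 27:538–564, 2017.

[12] J. Kyparisis. On uniqueness of Kuhn–Tucker multipliers in nonlinear programming. *Math. Program.*, 32:242–246, 1985.

[13] A. B. Levy and R. T. Rockafellar. Sensitivity of solutions in nonlinear programs with nonunique multipliers. In *Advances in Nonsmooth Optimization*, pages 215–223. World Scientific, 1995.

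[14] A. Nurkanović. Local convergence results for sequential quadratic programming with complementarity constraints. arXiv:2604.18192, 2026.

[15] S. M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.*, 13:497–513, 1976.

[16] S. J. Wright. An algorithm for degenerate nonlinear programming with rapid local convergence. *SIAM J. Optim.*, 15:673–696, 2005.
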